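\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\cl}{\operatorname{cl}}
\newcommand{\Prox}{\operatorname{Prox}}
\newcommand{\argmin}{\operatornamewithlimits{argmin}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Computing exact proximal points of one nearby\\ convex function at optimal oracle cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal algorithms are designed for exact proximal points, and their convergence theory usually tolerates only errors that vanish. We show that a fixed budget of calls to a subgradient oracle of fixed accuracy is enough. We construct a subroutine that answers an unlimited, adaptively chosen sequence of requests, so that all of its answers are exact proximal points of a single convex function. If the objective is $K$-Lipschitz and the oracle has error $\eta$, this function is within $3\eta$ of the objective on a prescribed ball of radius $R$, and each request costs $O(1+K^2R^2/\eta^2)$ calls in any dimension. Deterministic proximal algorithms therefore keep their rates and the convergence of their iterates, with no accumulation of errors. We also determine the cost of this form of backward stability. With an exact oracle, backward error $\delta$ and prox-parameter $r\le K^2/\delta$, the dimension-independent cost of $T$ requests is of order $T\min\{TK^2/(r\delta),K^2R^2/\delta^2\}$, even for randomized subroutines.
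\end{abstract}

\section{Introduction}\label{sec:intro}

For a convex function $f:\R^n\to\R$, a prox-centre $z$ and a prox-parameter $r>0$, write
$$\Prox_f^r(z):=\argmin_y\Big\{f(y)+\frac r2\|y-z\|^2\Big\}.$$
This map, due to Moreau \cite{moreau}, is the basic step of the proximal point method \cite{rock}, of Douglas--Rachford splitting \cite{lions}, and of accelerated proximal gradient methods \cite{beck}. When $f$ is known through an oracle, the step can only be approximated. The usual remedy is to make the errors summable \cite{eckstein,rock}, and accelerated methods need them to decay faster still \cite{schmidt,villa}. Later steps then become more and more expensive. If the oracle has a fixed error, the required accuracy may be out of reach.

Hare and Planiden \cite{hp} proposed a stand-alone proximal subroutine for an oracle that gives exact values and subgradients with error $\varepsilon$. Their aim was a component that could be placed inside any proximal algorithm, and they studied the distance from one output to the true proximal point. A bound on that distance is not enough for this aim. The outer algorithm calls the subroutine many times, and small persistent errors can accumulate or keep its iterates from converging.

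In this paper we reach that aim through a different guarantee. Suppose that $f$ is $K$-Lipschitz, and let $X$ be a ball of radius $R$, chosen to contain a solution of the outer problem. Requests $(z_t,r_t)$, $t=1,2,\ldots$, arrive one at a time, and each may depend on the earlier answers. We produce answers $y_t$ for which there is \emph{one} convex function $F$ with
\begin{equation}\label{eq:goal}
y_t=\Prox_F^{r_t}(z_t)\ \text{ for all }t,\qquad f\le F\ \text{ on }\R^n,\qquad F\le f+\beta\ \text{ on }X.
\end{equation}
We call $\beta$ the \emph{backward error}. Under \eqref{eq:goal}, the outer algorithm is running without error on $F$, and replacing $f$ by $F$ costs at most $\beta$ in objective value.

The subroutine appears in Section \ref{sec:method}. For an oracle with error $\eta\ge0$ and any $\delta>0$, Theorem \ref{thm:main} shows that it achieves $\beta=2\eta+\delta$ with at most
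$$3+64\Big(3+\frac{4\eta}{\delta}\Big)\frac{K^2R^2}{\delta^2}$$
oracle calls per request. Neither bound depends on $t$, $n$, $z_t$ or $r_t$. The oracle of \cite{hp} has $\eta=2\varepsilon R$. Inexact function values and weakly convex objectives are also covered; these correspond to the two extensions asked for in the conclusion of \cite{hp}.

In Section \ref{sec:cost} we show that this cost is optimal. Even with an exact oracle, the average cost of $T$ requests with backward error $\delta$ and a fixed $r\le K^2/\delta$ is, in high dimension, of order
\begin{equation}\label{eq:Nstar}
N^*:=\min\Big\{\frac{TK^2}{r\delta},\ \frac{K^2R^2}{\delta^2}\Big\}.
\end{equation}
So the cost of an answer grows linearly with the number of answers that must be consistent with one another. It stops growing when it reaches the cost of minimizing $f$ over $X$. Section \ref{sec:conc} lists some remaining questions.

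\begin{rem}
Throughout, cost means the number of oracle calls. Auxiliary problems that involve only the request and stored data are assumed to be solved exactly, as is the quadratic program in \cite{hp}. We make no claim about running time.
\end{rem}

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

The function $f:\R^n\to\R$ is convex and $K$-Lipschitz, and $X:=\{x:\|x\|\le R\}$. (Remark \ref{rem:local} treats locally Lipschitz functions.) We write $P_C$, $d_C$ and $\iota_C$ for the projection onto, the distance to, and the indicator function of a closed convex set $C$. A \emph{plane} is an affine function $\ell$ with $\|\nabla\ell\|\le K$. We identify it with the vector $(\ell(0),\nabla\ell)\in\R^{n+1}$.

\subsection{The oracle and the requests}

An \emph{$\eta$-oracle}, called at $x\in X$, returns a plane $a$ such that
\begin{equation}\label{eq:oracle}
a(x)\ge f(x)\qquad\text{and}\qquad a\le f+\eta\ \text{ on }X.
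\end{equation}
Since $a$ and $f$ are $K$-Lipschitz, it follows that
\begin{equation}\label{eq:near}
a(x')\ge f(x')-2K\|x'-x\|\quad\text{for all }x'\in\R^n.
\end{equation}

This covers the usual inexact oracles. Suppose we receive $\tilde f$ and $\tilde g$ with $|\tilde f-f(x)|\le\alpha$ and $\dist(\tilde g,\partial f(x))\le\varepsilon$; the oracle of \cite{hp} has $\alpha=0$. Let $g$ be the projection of $\tilde g$ onto the ball of radius $K$ about the origin. Then $\dist(g,\partial f(x))\le\varepsilon$, so $a:=\tilde f+\alpha+\ip{g}{\cdot-x}$ satisfies \eqref{eq:oracle} with $\eta=2\alpha+2\varepsilon R$. If instead we receive $f(x)$ and an $\eta$-subgradient $g$ in the sense of convex analysis, then $a:=f(x)+\ip{g}{\cdot-x}$ satisfies \eqref{eq:oracle}.

A \emph{request} is a proper, lsc, convex function $\varphi$ such that $\varphi(y)/\|y\|\to\infty$ as $\|y\|\to\infty$. It is to be answered by a minimizer of $F+\varphi$. Proximal points correspond to $\varphi=\frac r2\|\cdot-z\|^2$. Variable-metric, constrained and trust-region steps are requests as well.

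\section{Replacing Approximation with Exactness}\label{sec:method}

\subsection{The history and the model functions}

Fix $\delta>0$ and put $\beta:=2\eta+\delta$. The function $F$ is not chosen in advance. With each answer $y_s$ we store a plane $\ell_s$, and commit ourselves to its being a supporting plane of $F$ at $y_s$. When request $t\ge1$ arrives, the \emph{history} consists of the pairs $(y_s,\ell_s)$, $0\le s<t$, where $y_0=0$. Put $L:=\max_{s<t}\ell_s$. We call the history \emph{valid} if
\begin{equation}\label{eq:valid}
\ell_s(y_s)=L(y_s)\ge f(y_s)\ \text{ for all }s<t,\qquad L\le f+\beta\ \text{ on }X.
\end{equation}

Let the history be valid, and let $\varphi$ be the new request. The planes that respect our commitments form the set
$$\A:=\{\text{planes }\ell:\ \ell(y_s)\le L(y_s)\text{ for all }s<t\}.$$
It is closed, convex and stable under subtraction of positive constants. Define
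$$\Psi(\ell):=\min_{\R^n}(\ell+\varphi)=\ell(0)-\varphi^*(-\nabla\ell).$$
The conjugate $\varphi^*$ is finite everywhere, so $\Psi$ is concave and continuous. Since $\ell(0)\le L(0)$ on $\A$, the sets $\A_\theta:=\{\ell\in\A:\Psi(\ell)\ge\theta\}$ are compact and convex. In particular, $\bar\theta:=\max_\A\Psi$ exists. For $\theta\le\bar\theta$, $x\in\R^n$ and $v\in\R$, define
$$h_\theta(x):=\min_{\ell\in\A_\theta}\ell(x),\qquad \Theta(x,v):=\max\{\Psi(\ell):\ell\in\A,\ \ell(x)\le v\}.$$
The function $h_\theta$ is finite and concave in $x$, and nondecreasing in $\theta$. It describes how high $F$ is forced to be if we announce that $\min(F+\varphi)=\theta$. We shall choose $\theta$ so that $h_\theta$ touches a convex model of $f$ from below, at a point where that model is known to lie above $f$.

\begin{lem}\label{lem:level}
Let $\theta\le\bar\theta$. Then
\begin{itemize}
\item[a)] $\Theta$ is continuous,
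\item[b)] $h_\theta(x)\le v$ if and only if $\theta\le\Theta(x,v)$,
\item[c)] if $\theta=\Theta(x,v)<\bar\theta$, then $h_\theta(x)=v$, and
\item[d)] $\Theta(x,h_\theta(x))=\theta$.
\end{itemize}
\end{lem}
\begin{proof}
a) Put $c:=K\|x-x'\|+|v-v'|$. If $\ell$ is feasible for $\Theta(x,v)$, then $\ell-c$ is feasible for $\Theta(x',v')$. By symmetry, $|\Theta(x,v)-\Theta(x',v')|\le c$.

b) Both sides say that some $\ell\in\A_\theta$ has $\ell(x)\le v$.

c) By (b), $h_\theta(x)\le v$. Suppose some $\ell\in\A_\theta$ has $\ell(x)<v$. Move $\ell$ slightly towards a maximizer of $\Psi$ on $\A$. The inequality $\ell(x)\le v$ persists, and $\Psi(\ell)$ now exceeds $\theta$ by concavity. This contradicts $\theta=\Theta(x,v)$.

d) By (b), $\Theta(x,h_\theta(x))\ge\theta$. Suppose $\ell\in\A$ has $\ell(x)\le h_\theta(x)$ and $\Psi(\ell)>\theta$. Then $\ell-c\in\A_\theta$ for small $c>0$, which contradicts the definition of $h_\theta(x)$.
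\end{proof}

A \emph{certificate} consists of a level $\theta\le\bar\theta$ and a finite convex function $M$ such that
\begin{equation}\label{eq:cert1}
h_\theta\le M\le f+\beta\quad\text{on }X,
\end{equation}
together with, in the case $\theta<\bar\theta$, a point $\bar x\in X$ such that
\begin{equation}\label{eq:cert2}
h_\theta(\bar x)=M(\bar x)\ge\max\{f(\bar x),L(\bar x)\}.
\end{equation}
Given a certificate, put
$$\B:=\begin{cases}\A,&\text{if }\theta=\bar\theta,\\ \{\ell\in\A:\ell(\bar x)\le M(\bar x)\},&\text{if }\theta<\bar\theta,\end{cases}\qquad W:=\sup_{\ell\in\B}\ell.$$
The next lemma turns a certificate into an answer. The point $\bar x$ may be far from that answer.

\begin{lem}\label{lem:answer}
Given a certificate, there are $\ell\in\A_\theta$ with $\ell\le M$ on $X$, and $y\in\argmin(W+\varphi)$. For any such pair, $y$ minimizes $\ell+\varphi$, and the history remains valid when $(y,\ell)$ is appended.
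\end{lem}
\begin{proof}
The function $(\ell,x)\mapsto\ell(x)-M(x)$ is continuous, affine in $\ell$ and concave in $x$, and the sets $\A_\theta$ and $X$ are compact and convex. The minimax theorem and \eqref{eq:cert1} give
$$\min_{\ell\in\A_\theta}\max_{x\in X}\{\ell(x)-M(x)\}=\max_{x\in X}\{h_\theta(x)-M(x)\}\le0.$$
So $\ell$ exists, and it belongs to $\B$. We also have $\max_\B\Psi=\theta$. This is the definition of $\bar\theta$ when $\theta=\bar\theta$, and follows from \eqref{eq:cert2} and Lemma \ref{lem:level} (d) otherwise.

Since $W(0)\le L(0)$, the function $W$ is finite, convex and $K$-Lipschitz. Hence $y$ exists, and there is $g\in\partial W(y)$ with $-g\in\partial\varphi(y)$. The plane $\ell':=W(y)+\ip g{\cdot-y}$ lies below $W$, so it belongs to $\B$. Therefore
$$W(y)+\varphi(y)=\Psi(\ell')\le\theta\le\Psi(\ell)\le\ell(y)+\varphi(y)\le W(y)+\varphi(y).$$
Equality holds throughout. Thus $y$ minimizes $\ell+\varphi$, and $\ell(y)=W(y)$.

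The function $G:=\max\{f,L\}$ is convex and $K$-Lipschitz. By \eqref{eq:valid}, $G(y_s)=L(y_s)$ for $s<t$. If $\theta<\bar\theta$, then also $G(\bar x)\le M(\bar x)$. So a supporting plane of $G$ at $y$ belongs to $\B$, and
$$\ell(y)=W(y)\ge G(y)=\max\{f(y),L(y)\}.$$
This is the first part of \eqref{eq:valid} at the new point. It persists at the old points because $\ell\in\A$. The second part holds because $\ell\le M\le f+\beta$ on $X$.
\end{proof}

\subsection{The algorithm}

Within one request, $a_k$ denotes the plane returned at $x_k$, and $m_k:=\max_{i\le k}a_i$.

\medskip
\noindent\textbf{Algorithm:}
\begin{description}
\item[Step 0:] \emph{Initialization.} Set
$$\tau:=\frac\delta4,\qquad\rho:=\frac{\tau}{2K},\qquad\kappa:=\eta+2\tau,\qquad q(x):=\frac{\tau\|x\|^2}{R^2}.$$
Call the oracle at $y_0=0$ to obtain $\ell_0$. Set $t=1$.

\item[Step 1:] \emph{Request.} Receive $\varphi=\varphi_t$. Set $k=1$, $x_1=0$ and $\theta_0=\bar\theta$.

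\item[Step 2:] \emph{Level.} Call the oracle at $x_k$, and define
\begin{align*}
c_k(x)&:=\max\{L(x),\ a_k(x_k)+\kappa+K\|x-x_k\|\},\\
\theta_k&:=\min\Big\{\theta_{k-1},\ \min_{x\in X}\Theta(x,c_k(x))\Big\},\\
Z_k&:=\big\{x\in X:\ h_{\theta_k}(x)>\max\{L(x),\,m_k(x)+\kappa+\tau\}\big\}.
\end{align*}
If $Z_k\ne\emptyset$, set $x_{k+1}:=P_{\cl Z_k}(0)$, increment $k$ and repeat Step 2.

\item[Step 3:] \emph{Early exit.} Set $\theta:=\theta_k$ and $h:=h_\theta$. If $\theta=\bar\theta$, set $M:=\max\{L,m_k+\kappa+\tau\}$ and go to Step 5. Otherwise, choose $i\le k$ and $x^\circ\in X$ with $\theta=\Theta(x^\circ,c_i(x^\circ))$. If $h\le L$ on $X$, set $M:=L$ and $\bar x:=x^\circ$, and go to Step 5.

\item[Step 4:] \emph{Contact.} Let $x_{k+1}$ minimize $m_k+q-h$ over $Y:=\{x\in X:h(x)\ge L(x)\}$, and let $V_k$ be the minimum value. If $\|x_{k+1}-x_k\|>\rho$, call the oracle at $x_{k+1}$, increment $k$ and repeat Step 4. Otherwise, set $M:=\max\{L,m_k+q-V_k\}$ and $\bar x:=x_{k+1}$.

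\item[Step 5:] \emph{Answer and loop.} Choose $(y_t,\ell_t)$ as in Lemma \ref{lem:answer}, append it to the history and output $y_t$. Increment $t$ and go to Step 1.
\end{description}

For a proximal request, Lemma \ref{lem:answer} shows that $y_t=z_t-\nabla\ell_t/r_t$, so $W$ need not be formed.

\subsection{Relation to other work on inexact proximal steps}\label{ssec:history}

Most earlier analyses follow errors forward through a particular outer algorithm. Summable errors are treated in \cite{eckstein,rock} and relative errors in \cite{solodov}. In both cases the tolerance tends to zero as the method converges. Error schedules for accelerated methods are given in \cite{schmidt,villa}, and the accumulation of oracle errors under acceleration is studied in \cite{dgn}. Recently, Lauga and Vaiter \cite{lauga} compared several models of inexact proximal maps and obtained results for nonsummable errors through fixed-point assumptions. Bundle methods for oracles such as \eqref{eq:oracle} are analyzed in \cite{oliveira,kiwiel06}. They are complete minimization methods, and their steps are not claimed to be proximal steps for a fixed function.

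The closest work is that of Kerger, Molinaro, Jiang and Basu \cite{kerger}, from whom we take the idea of constructing a nearby instance online and running an exact algorithm on it. They convert $T$ inexact values and subgradients into exact values and subgradients of a convex function within $O(\eta T)$ of $f$. The final maximum with $f$ in the proof of Theorem \ref{thm:main} is also theirs. They do not produce proximal points, and \eqref{eq:goal} is nontrivial even when exact values and subgradients are given. Indeed, Theorem \ref{thm:lower} is proved for an exact oracle. A backward view also appears in the work of Yu \cite{yu}, who uses the fact that an average of exact proximal maps is the proximal map of a function close to the average function.

Some ingredients of our algorithm are familiar. The tilt-correct step of \cite{hp} keeps each plane from passing above a known value at the prox-centre, and the set $\A$ imposes such a condition at every past answer. The projections in Step 2 are in the style of level methods \cite{lnn}. Step 4 is a proximal cutting-plane iteration, whose increase estimate is the one in \cite[Lemma 4.7]{hp}. Inner and outer approximations of convex functions are combined, for another purpose, in \cite{bertsekas}. What is new is the use of $h_\theta$ to make an answer agree with all earlier ones without using up any of the tolerance $\beta$.

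\begin{rem}
We do not use the distance bound $s_{\tt tol}+\varepsilon/r$ of \cite[Corollary 4.5]{hp}, which does not hold as stated in the arXiv version. Take $n=r=1$, $z=0$, $s_{\tt tol}=0$, $\varepsilon=0.02$ and $f(x)=\max\{-x,-0.9x-0.09\}$. The proximal point is $0.9$. If the oracle returns the slope $-0.99$ at $0$, then the first iterate is $0.99$. There $f$ equals $-0.981$ and the model equals $-0.9801$, so the method stops with error $0.09>\varepsilon/r$. The cause is inequality (3.5) of that paper, which is valid for the $i$th plane but not for the maximum of the planes.
\end{rem}

\section{Convergence}\label{sec:converge}

We show that both loops are finite and that they produce a certificate. In the next two lemmas, the history is assumed to be valid.

\begin{lem}\label{lem:step2}
Step 2 makes at most $1+R^2/\rho^2$ oracle calls. If it ends at index $k_0$, then
\begin{equation}\label{eq:above}
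h\le\max\{L,\ m_{k_0}+\kappa+\tau\}\quad\text{on }X.
\end{equation}
If moreover $\theta<\bar\theta$, then
\begin{equation}\label{eq:touch}
h(x^\circ)\ge\max\{L(x^\circ),\ f(x^\circ)+\kappa\}.
\end{equation}
\end{lem}
\begin{proof}
The minimum defining $\theta_k$ is attained, by Lemma \ref{lem:level} (a). Put $Z_0:=X$. Each $Z_k$ is convex, since it is the part of $X$ on which a concave function exceeds a convex one. Also $Z_k\subseteq Z_{k-1}$, since $\theta_k$ is nonincreasing and $m_k$ is nondecreasing.

Let $x\in Z_k$. Lemma \ref{lem:level} (b) gives $h_{\theta_k}(x)\le c_k(x)$. As $h_{\theta_k}(x)>L(x)$, we obtain
$$a_k(x)+\kappa+\tau<h_{\theta_k}(x)\le a_k(x_k)+\kappa+K\|x-x_k\|\le a_k(x)+\kappa+2K\|x-x_k\|.$$
Hence $\|x-x_k\|>\rho$, and so $\|x_{k+1}-x_k\|\ge\rho$ when $Z_k\neq\emptyset$. Now $x_k$ is the projection of $0$ onto $\cl Z_{k-1}$, and this set contains $x_{k+1}$. Therefore
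$$\|x_{k+1}\|^2\ge\|x_k\|^2+\|x_{k+1}-x_k\|^2\ge\|x_k\|^2+\rho^2.$$
All of these points lie in $X$, which bounds the number of calls.

Inequality \eqref{eq:above} says that $Z_{k_0}$ is empty. If $\theta<\bar\theta$, then $h(x^\circ)=c_i(x^\circ)$ by Lemma \ref{lem:level} (c). Since $a_i(x_i)+K\|x^\circ-x_i\|\ge f(x^\circ)$, this gives \eqref{eq:touch}.
\end{proof}

\begin{lem}\label{lem:step4}
Step 4 makes at most $1+\kappa R^2/(\tau\rho^2)$ oracle calls, and the algorithm always reaches Step 5 with a certificate.
\end{lem}
\begin{proof}
Consider first the two early exits. If $\theta=\bar\theta$, then \eqref{eq:cert1} follows from \eqref{eq:above}, \eqref{eq:valid} and the bound $m_{k_0}+\kappa+\tau\le f+2\eta+3\tau$ on $X$. If $\theta<\bar\theta$ and $h\le L$ on $X$, then $M=L$ satisfies \eqref{eq:cert1}. In this case \eqref{eq:touch} gives $h(x^\circ)=L(x^\circ)\ge f(x^\circ)$, which is \eqref{eq:cert2}.

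Now suppose that Step 4 is reached. The concave function $h-L$ is positive somewhere in $X$, so the compact convex set $Y$ is the closure of $\{x\in X:h(x)>L(x)\}$. By \eqref{eq:above}, $h\le m_k+\kappa+\tau$ on $Y$ for every $k\ge k_0$. By \eqref{eq:touch}, $x^\circ\in Y$ and
$$m_k(x^\circ)+q(x^\circ)-h(x^\circ)\le\eta+\tau-\kappa=-\tau.$$
These two facts give
\begin{equation}\label{eq:V}
-\kappa-\tau\le V_k\le-\tau\quad\text{for all }k\ge k_0.
\end{equation}
For $k>k_0$, the point $x_k$ minimizes $m_{k-1}+q-h$ over $Y$, and this function is strongly convex with modulus $2\tau/R^2$. Since $m_k\ge m_{k-1}$, we have
$$V_k\ge V_{k-1}+\frac{\tau}{R^2}\|x_{k+1}-x_k\|^2.$$
So every oracle call in Step 4 after the first comes with an increase of $V_k$ by more than $\tau\rho^2/R^2$. The bound on the number of calls follows from \eqref{eq:V}.

It remains to check the certificate at the final index $k$. We have $h\le m_k+q-V_k$ on $Y$ and $h<L$ on $X\setminus Y$, so $h\le M$ on $X$. By \eqref{eq:V},
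$$m_k+q-V_k\le f+\eta+\tau+\kappa+\tau=f+\beta\quad\text{on }X.$$
With \eqref{eq:valid}, this proves \eqref{eq:cert1}. At $\bar x=x_{k+1}\in Y$ we have $h(\bar x)=m_k(\bar x)+q(\bar x)-V_k$ and $h(\bar x)\ge L(\bar x)$, so $h(\bar x)=M(\bar x)$. Finally, $\|\bar x-x_k\|\le\rho$, and \eqref{eq:near} and \eqref{eq:V} yield
$$h(\bar x)\ge a_k(\bar x)+\tau\ge f(\bar x)-2K\rho+\tau=f(\bar x).$$
This proves \eqref{eq:cert2}.
\end{proof}

We can now prove the first main result.

\begin{thm}\label{thm:main}
Let $f$ be convex and $K$-Lipschitz, with an $\eta$-oracle on $X$, and let $\delta>0$. Let $\varphi_1,\varphi_2,\ldots$ be a finite or infinite sequence of requests, each of which may depend on the earlier answers. Then the algorithm answers each request with at most
$$3+64\Big(3+\frac{4\eta}{\delta}\Big)\frac{K^2R^2}{\delta^2}$$
oracle calls, and there is a convex $K$-Lipschitz function $F$ such that
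$$y_t\in\argmin(F+\varphi_t)\ \text{ for all }t,\qquad f\le F\ \text{ on }\R^n,\qquad F\le f+2\eta+\delta\ \text{ on }X.$$
Moreover, $F(y_t)=\ell_t(y_t)$ and $\nabla\ell_t\in\partial F(y_t)$ for all $t$.
\end{thm}
\begin{proof}
The initial history is valid by \eqref{eq:oracle}. By Lemmas \ref{lem:step4} and \ref{lem:answer}, every request is answered and every history is valid. To count the calls, add the call in Step 0 to the bounds of Lemmas \ref{lem:step2} and \ref{lem:step4}, and use $R^2/\rho^2=64K^2R^2/\delta^2$ and $\kappa/\tau=2+4\eta/\delta$.

Define $F:=\sup\{f,\ell_0,\ell_1,\ldots\}$. Then $F\ge f$, and $F\le f+\beta$ on $X$ by \eqref{eq:valid}. As a supremum of convex $K$-Lipschitz functions that is finite at $0$, it is convex and $K$-Lipschitz. Applying \eqref{eq:valid} to every history that contains $(y_t,\ell_t)$ gives $F(y_t)=\ell_t(y_t)$, so $\ell_t$ supports $F$ at $y_t$. By Lemma \ref{lem:answer}, for all $y\in\R^n$,
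$$F(y)+\varphi_t(y)\ge\ell_t(y)+\varphi_t(y)\ge\ell_t(y_t)+\varphi_t(y_t)=F(y_t)+\varphi_t(y_t).\qedhere$$
\end{proof}

\begin{cor}\label{cor:transfer}
Consider a deterministic algorithm for minimizing $f+\psi$ that accesses $f$ only through requests. If the requests are answered by our subroutine, then the entire run is an exact run of that algorithm on $F+\psi$. Every point $x$ with $(F+\psi)(x)\le\inf_X(F+\psi)+e$ satisfies
$$(f+\psi)(x)\le\inf_X(f+\psi)+e+\beta.$$
\end{cor}
\begin{proof}
Every answer is correct for $F$, which gives the first claim by induction on $t$. The second follows from $f\le F$ on $\R^n$ and $F\le f+\beta$ on $X$.
\end{proof}

We give two examples. First, let $\psi$ be convex with $\Lambda$-Lipschitz gradient, and run the accelerated proximal gradient method from the origin, with requests $\frac\Lambda2\|\cdot-z\|^2+\iota_X$. The exact method has error at most $2\Lambda R^2/(j+1)^2$ after $j$ iterations \cite[Theorem 10.34]{beck}. With our subroutine, the error in $f+\psi$ over $X$ is therefore at most
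$$\frac{2\Lambda R^2}{(j+1)^2}+2\eta+\delta\qquad\text{for all }j\ge1.$$
Second, let $\psi$ be proper, lsc and convex, and let $f+\psi$ be coercive with a minimizer in $X$. Then $F+\psi$ is coercive, so $\partial F+\partial\psi$ has a zero. The proximal points computed by the Douglas--Rachford method then converge to a minimizer of $F+\psi$ \cite{eckstein,lions}, and this limit is $\beta$-optimal for $f+\psi$. In both examples, the accuracy of the oracle and the budget per iteration stay fixed.

\begin{rem}\label{rem:local}
Suppose that $f$ is finite and convex, and that $K$ bounds its subgradients only on $X$. The supremum of its supporting planes at points of $X$ is $K$-Lipschitz and agrees with $f$ on $X$. So Theorem \ref{thm:main} applies to requests that include $\iota_X$, with $f\le F\le f+\beta$ on $X$.

Suppose only that $f+\frac\mu2\|\cdot\|^2$ is convex for a known $\mu$. Values and subgradients of $f$ with errors $\alpha$ and $\varepsilon$ give the same information about this convex function. Apply the algorithm to it, with requests $\frac r2\|\cdot-z\|^2-\frac\mu2\|\cdot\|^2+\iota_X$, where $r>\mu$. The answers are exact proximal points over $X$ of the single weakly convex function $F-\frac\mu2\|\cdot\|^2$, which lies between $f$ and $f+\beta$ on $X$.
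\end{rem}

\section{The Cost of Exactness}\label{sec:cost}

In this section there are $T$ proximal requests with a common prox-parameter $r$, and the oracle may be called anywhere in $\R^n$. A routine is told $K$, $R$, $r$, $T$ and the tolerances in advance.

\subsection{The backward error}

A routine whose cost is independent of the dimension cannot avoid a backward error of the order of the oracle error.

\begin{prop}\label{prop:floor}
Let $\varepsilon\le K$. Suppose that a deterministic routine always achieves \eqref{eq:goal} for $T$ requests, using $S\le n-2$ calls to an oracle with exact values and subgradient error at most $\varepsilon$. Then $\beta\ge\varepsilon R-rR^2/(2T)$. The same holds for $\eta$-oracles with $\eta=\varepsilon R$.
\end{prop}
\begin{proof}
Reply to every call with value $0$ and slope $0$, and take $z_1=0$ and $z_{t+1}=y_t$. Choose a unit vector $w$ orthogonal to $y_T$ and to every point called. The replies are admissible for $f=\varepsilon\ip w\cdot$ in both oracle models. The answers are iterates of the proximal point method for $F$, so $F(y_T)\le F(x)+r\|x\|^2/(2T)$ for all $x$ \cite[Theorem 2.1]{guler}. With $x=-Rw$, we obtain $0=f(y_T)\le F(y_T)\le-\varepsilon R+\beta+rR^2/(2T)$.
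\end{proof}

\subsection{Few requests}

From now on the oracle is exact: it returns $f(x)$ and an element of $\partial f(x)$. For small $T$ it is cheaper to spend a fraction $1/T$ of the tolerance on each answer. The following routine combines downward shifts, as in \cite{kerger}, with the standard efficiency estimate for proximal cutting planes \cite{kiwiel00}.

\begin{prop}\label{prop:few}
With an exact oracle, $T$ proximal requests can be answered with backward error $\delta$ and at most $3+18TK^2/(r\delta)$ calls per request.
\end{prop}
\begin{proof}
Put $\gamma:=\delta/T$ and $\lambda_t:=\delta-(t-1)\gamma$. Start with an empty history, so that $L=-\infty$. Before request $t$, we maintain
$$\ell_s(y_s)=L(y_s)\ge f(y_s)+\lambda_t\ \text{ for }1\le s<t,\qquad L\le f+\delta\ \text{ on }\R^n.$$
Given $z=z_t$, set $x_1:=z$. Let $a_k$ be the supporting plane of $f$ returned at $x_k$, and put
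$$\phi_k:=\max\{L,a_1+\lambda_t,\ldots,a_k+\lambda_t\},\quad x_{k+1}:=\Prox^r_{\phi_k}(z),\quad d_k:=\|x_{k+1}-x_k\|.$$
Stop when $2Kd_k\le\gamma$, and set $y_t:=x_{k+1}$ and $\ell_t:=\phi_k(y_t)+r\ip{z-y_t}{\cdot-y_t}$.

Let $G:=\max\{L,f+\lambda_t\}$. For every $k$ we have $\phi_k\le G$, and $\phi_k(x_{k+1})\ge G(x_{k+1})-2Kd_k$ by \eqref{eq:near}. At termination, $\ell_t\le\phi_k\le G$. Hence $\ell_t\le f+\delta$ and $\ell_t(y_s)\le L(y_s)$ for $s<t$. Also $\ell_t(y_t)\ge\max\{L(y_t),f(y_t)+\lambda_{t+1}\}$. So the conditions are maintained. Since $\lambda_{T+1}=0$, the function $F:=\max\{f,\ell_1,\ldots,\ell_T\}$ satisfies \eqref{eq:goal}, as in the proof of Theorem \ref{thm:main}.

To count the calls, put $\varphi:=\frac r2\|\cdot-z\|^2$, $\Gamma_k:=\min(G+\varphi)-\min(\phi_k+\varphi)$ and $c:=r/(8K^2)$. Then $0\le\Gamma_k\le2Kd_k$. Since $d_1\le K/r$, we have $c\Gamma_k\le c\Gamma_1\le1/4$. For $k\ge2$, strong convexity gives
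$$\Gamma_{k-1}-\Gamma_k\ge\tfrac r2d_k^2=c(2Kd_k)^2\ge c\Gamma_k^2.$$
While $\Gamma_k>0$, this implies $1/\Gamma_k-1/\Gamma_{k-1}\ge c/(1+c\Gamma_k)\ge4c/5$. So, unless the routine has already stopped, $\Gamma_k\le\gamma$ for some $k\le2+5/(4c\gamma)$. Each later iteration that does not stop lowers $\Gamma_k$ by at least $c\gamma^2$. The number of calls is thus at most $3+9/(4c\gamma)=3+18TK^2/(r\delta)$.
\end{proof}

\subsection{The lower bound}

We now show that the better of the two routines is optimal. Say that a convex function $F$ \emph{explains} a list of answers for $f$ if \eqref{eq:goal} holds for them with $\beta=\delta$. A randomized routine is \emph{correct} if its answers have an explanation with probability at least $2/3$, for every convex $K$-Lipschitz $f$, every exact oracle for $f$, and every fixed list of centres revealed one at a time. Recall $N^*$ from \eqref{eq:Nstar}.

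\begin{thm}\label{thm:lower}
Suppose that $r\le K^2/\delta$ and $N^*\ge2^{21}$. For all sufficiently large $n$, every correct routine makes more than $2^{-26}\,TN^*$ oracle calls in total in the worst case.
\end{thm}

The proof hides affine pieces along random orthonormal directions, as in \cite{nemirovski,woodworth}. The classical bound obtained in that way never exceeds the order $K^2R^2/\delta^2$, so a further argument is needed. We arrange the centres so that every cheap answer forces $F$ down relative to a moving linear reference function. The total drop cannot exceed $\delta$.

\begin{proof}
\emph{Parameters.} Put
$$Q:=2^{-14}\frac{K^2R^2}{\delta^2},\qquad H:=\min\{T,\lfloor Q\rfloor\},\qquad N:=\Big\lfloor\min\Big\{Q,\frac{HK^2}{64r\delta}\Big\}\Big\rfloor.$$
Since $Q\ge1$ and $K^2/(r\delta)\ge1$, the minimum in the definition of $N$ is at least $2^{-21}N^*\ge1$. Hence $N\ge2^{-22}N^*$. Round $T$ down to a multiple of $H$, which loses a factor of at most two. It suffices to refute a correct routine that never makes more than $TN/8$ calls. Set
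$$\sigma:=\frac{64\delta}R,\qquad d:=\frac R{4H},\qquad\xi:=\frac{2\sigma\sqrt N}K,\qquad D:=TN.$$
The definitions of $H$ and $N$ give
\begin{equation}\label{eq:param}
\sigma\sqrt H\le\frac K2,\qquad\xi\le1,\qquad rd\xi^2\le\sigma,\qquad Hd\sigma=16\delta.
\end{equation}
Let $\nu\in(0,1)$ be small, and put $\omega:=10R(\sigma H+K)\nu$. Constants in $O(\nu)$ may depend on $K$, $R$, $r$, $\delta$ and $T$, but not on $n$.

\medskip
\emph{The instances.} Draw a uniformly random orthonormal list
$$w_1,b_{1,1},\ldots,b_{1,D},\ w_2,b_{2,1},\ldots,b_{2,D},\ \ldots,\ w_T,b_{T,1},\ldots,b_{T,D}.$$
Divide the rounds $1,\ldots,T$ into consecutive blocks of length $H$. Let $\bar w_t$ be the sum of the $w_j$ with $j\le t$ in the block of $t$. Define
$$s_t:=\sigma\bar w_t,\qquad u_t:=d\bar w_t,\qquad z_t:=u_t+\frac{s_t}r,$$
and note that $\|u_t\|\le R/4$. Ordering the pairs $(t,i)$ lexicographically, define
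\begin{align*}
a_{t,i}(x)&:=\ip{s_t+\tfrac K2b_{t,i}}x-((t-1)D+i)\omega,\\
f_{t,i}&:=\max\Big\{Kd_X,\ \max_{(t',i')\le(t,i)}a_{t',i'}\Big\}.
\end{align*}
By \eqref{eq:param}, $\|\nabla a_{t,i}\|\le K/\sqrt2$, so each $f_{t,i}$ is convex and $K$-Lipschitz. Its oracle returns the least-norm subgradient of the first term that attains the maximum.

\medskip
\emph{One run that serves for all instances.} Run the routine on the centres $z_t$, answering the $i$th call of round $t$ with the oracle of $f_{t,i}$. If round $t$ has $n_t$ calls, regard $y_t$ as its $(n_t+1)$th submitted point; note that $n_t+1\le D$. The $i$th point submitted in round $t$ is determined by the random choices of the routine and by the vectors that precede $b_{t,i}$ in the list.

Let $\mathcal G$ be the event that each such point $x$ satisfies $|\ip xe|\le\nu\|x\|$ for every vector $e$ of the list from $b_{t,i}$ onward. Put $m:=T(D+1)$. Conditionally on the preceding vectors, $e$ is uniform on the unit sphere of a subspace of dimension at least $n-m$. So $\ip xe^2$ has conditional mean at most $\|x\|^2/(n-m)$. By Markov's inequality and a union bound, $\mathcal G$ fails with probability at most $m^2/((n-m)\nu^2)$. This is at most $1/10$ for large $n$.

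On $\mathcal G$, the reply to the $i$th call $x$ of round $t$ is also the reply of the oracle of every $f_{t',i'}$ with $(t',i')\ge(t,i)$. Indeed, if $\|x\|>4R$, then $Kd_X(x)>\frac34K\|x\|$ exceeds all of the affine pieces. Suppose that $\|x\|\le4R$. Up to an error smaller than $\omega/2$, the linear part of $a_{t',i'}(x)$ equals $\ip{s_t}x$ if $t'$ is in the block of $t$, and $0$ otherwise. So every piece after $a_{t,i}$ is strictly smaller at $x$ than $\max\{a_{t,i}(x),0\}\le f_{t,i}(x)$.

Thus, on $\mathcal G$, our run is the true run on $f_{T,D}$. If $n_t<N$, its first $t$ rounds are also those of the true run on $f_{t,N}$. Call round $t$ \emph{false} if $n_t<N$ and $y_1,\ldots,y_t$ have no explanation for $f_{t,N}$. By correctness, each of the following events has probability at most $1/3$:
\begin{itemize}
\item $\mathcal G$ holds and the answers have no explanation for $f_{T,D}$;
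\item $\mathcal G$ holds and round $t$ is false, for a given $t$.
\end{itemize}
By Markov's inequality, the probability that $\mathcal G$ holds and more than $5T/8$ rounds are false is at most $8/15$. Since $\frac1{10}+\frac13+\frac8{15}<1$, we can fix an outcome in $\mathcal G$ for which some $F$ explains all of the answers for $f_{T,D}$, and at most $5T/8$ rounds are false. At most $T/8$ rounds have $n_t\ge N$. Hence at least $T/4$ rounds are \emph{good}, meaning that $n_t<N$ and that some $F_t$ explains $y_1,\ldots,y_t$ for $f_{t,N}$.

Since $F\ge0$ and $F(0)\le\delta$, we have $\frac r2\|y_t-z_t\|^2\le\delta+\frac r2\|z_t\|^2$. So the answers are bounded independently of $n$ and $\nu$. The inner products of $y_t$ with the vectors from $b_{t,n_t+1}$ onward are therefore $O(\nu)$.

\medskip
\emph{Constraints on the slopes.} Put
$$p_t:=r(u_t-y_t),\qquad\bar b_t:=\frac1{\sqrt N}\sum_{i=1}^Nb_{t,i},\qquad A_t:=\ip{p_t}{w_t},\qquad B_t:=\ip{p_t}{\bar b_t}.$$
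Let $E$ denote $F$, or $F_t$ if round $t$ is good. Then $s_t+p_t=r(z_t-y_t)\in\partial E(y_t)$, and
\begin{equation}\label{eq:hidden}
E(y_t)\ge a_{t,n_t+1}(y_t)\ge\ip{s_t}{y_t}-O(\nu).
\end{equation}
If $\|\zeta\|\le\sqrt2$, then $x:=u_t+\frac R2\zeta$ lies in $X$. The subgradient inequality, \eqref{eq:hidden} and $\ip{p_t}{u_t-y_t}\ge0$ give
\begin{equation}\label{eq:test}
E(x)\ge\ip{s_t}x+\frac R2\ip{p_t}\zeta-O(\nu).
\end{equation}
First take $E=F$ and $\zeta=w_t$. Then $x$ is a nonnegative combination of the vectors that make up $\bar w_t$, so $f_{T,D}(x)\le\ip{s_t}x$. Since $F(x)\le f_{T,D}(x)+\delta$ and $2\delta/R=\sigma/32$, inequality \eqref{eq:test} yields
\begin{equation}\label{eq:all}
A_t\le\frac\sigma{32}+O(\nu)\quad\text{for every }t.
\end{equation}
Next let $t$ be good, and take $E=F_t$ and $\zeta=w_t-\xi\bar b_t$. By the choice of $\xi$, the vector $\zeta$ is orthogonal to $\nabla a_{t,i}$ for $i\le N$. It is also orthogonal to the slopes from earlier rounds. Hence $f_{t,N}(x)\le\ip{s_t}{u_t}=\ip{s_t}x-\sigma R/2$, and \eqref{eq:test} yields
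\begin{equation}\label{eq:good}
A_t\le\frac\sigma{32}-\sigma+\xi B_t+O(\nu)\quad\text{for every good }t.
\end{equation}

\medskip
\emph{The total drop.} Put $e_t:=F(y_t)-\ip{s_t}{y_t}$. When $t$ is the first round of a block, read $y_{t-1}$, $u_{t-1}$, $s_{t-1}$ and $p_{t-1}$ as $0$, and $e_{t-1}$ as $F(0)\le\delta$. In all cases,
$$y_t-y_{t-1}=dw_t-\frac{p_t-p_{t-1}}r,\qquad\ip{w_t}{y_{t-1}}=O(\nu),\qquad\ip{\bar b_t}{p_{t-1}}=O(\nu).$$
The subgradient inequality for $F$ at $y_t$, evaluated at $y_{t-1}$, therefore gives
\begin{align*}
e_t-e_{t-1}&\le\ip{p_t}{y_t-y_{t-1}}+O(\nu)\\
&=dA_t-\frac{\|p_t-p_{t-1}\|^2}{2r}-\frac{\|p_t\|^2-\|p_{t-1}\|^2}{2r}+O(\nu)\\
&\le dA_t-\frac{B_t^2}{2r}-\frac{\|p_t\|^2-\|p_{t-1}\|^2}{2r}+O(\nu).
\end{align*}
The last step uses $\|p_t-p_{t-1}\|^2\ge\ip{p_t-p_{t-1}}{\bar b_t}^2$. At the end of a block, $e_t\ge-O(\nu)$ by \eqref{eq:hidden}. Summing within each block, and then over the $T/H$ blocks, we find that
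\begin{equation}\label{eq:sum}
-\frac TH\delta\le\sum_{t=1}^T\Big(dA_t-\frac{B_t^2}{2r}\Big)+O(\nu).
\end{equation}
By \eqref{eq:all}, every term of the sum is at most $d\sigma/32+O(\nu)$. By \eqref{eq:param},
$$d\xi B_t-\frac{B_t^2}{2r}\le\frac{rd^2\xi^2}2\le\frac{d\sigma}2,$$
so \eqref{eq:good} shows that the term of a good round is at most $d\sigma/32-d\sigma/2+O(\nu)$. There are at least $T/4$ good rounds. The right-hand side of \eqref{eq:sum} is thus at most
$$Td\sigma\Big(\frac1{32}-\frac18\Big)+O(\nu)=-\frac32\cdot\frac TH\delta+O(\nu).$$
Choosing first $\nu$ small and then $n$ large, we obtain a contradiction.
\end{proof}

Theorem \ref{thm:main} with $\eta=0$, Proposition \ref{prop:few} and Theorem \ref{thm:lower} together give the following.

\begin{cor}\label{cor:tight}
Let $r\le K^2/\delta$ and $N^*\ge2^{21}$. The least number of calls to an exact oracle that suffices, in every dimension, to answer $T$ proximal requests with backward error $\delta$ is
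$$\min\Big\{\frac{T^2K^2}{r\delta},\ \frac{TK^2R^2}{\delta^2}\Big\}$$
up to absolute constant factors. This holds for both deterministic and randomized routines.
\end{cor}

An exact oracle is an $\eta$-oracle for every $\eta$. So, for long sequences of requests, the budget $O(K^2R^2/\eta^2)$ that Theorem \ref{thm:main} gives for backward error $3\eta$ is also optimal, once $KR/\eta$ is large.

\section{Conclusion}\label{sec:conc}

An inexact subgradient oracle can stand in for an exact proximal oracle indefinitely. The price is one perturbation of the objective, of the order of the oracle error, and a fixed number of calls per request. That number is the cost of a full minimization, and Theorem \ref{thm:lower} shows that in high dimension it cannot be reduced by randomization or by sharing work between requests.

Several questions remain. The history grows by one pair per request, and we do not know whether some form of aggregation can keep it bounded. There is a factor of two between the coefficient of $\eta$ in Theorem \ref{thm:main} and the bound of Proposition \ref{prop:floor}. We have not determined the optimal cost in fixed dimension, or for $r>K^2/\delta$. The function $F$ depends on the run, so guarantees in expectation for randomized outer algorithms do not follow automatically. Finally, $F$ inherits convexity and the Lipschitz constant of $f$, but not finer structure such as partial smoothness. Preserving that structure would be the next step towards the superlinearly convergent inexact method envisaged in \cite{hp}.

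\begin{thebibliography}{99}\small

\bibitem{beck} A. Beck. \emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{bertsekas} D. P. Bertsekas and H. Yu. A unifying polyhedral approximation framework for convex optimization. \emph{SIAM J. Optim.}, 21:333--360, 2011.

\bibitem{oliveira} W. de Oliveira, C. Sagastiz\'abal and C. Lemar\'echal. Convex proximal bundle methods in depth: a unified analysis for inexact oracles. \emph{Math. Program.}, 148:241--277, 2014.

\bibitem{dgn} O. Devolder, F. Glineur and Yu. Nesterov. First-order methods of smooth convex optimization with inexact oracle. \emph{Math. Program.}, 146:37--75, 2014.

\bibitem{eckstein} J. Eckstein and D. P. Bertsekas. On the Douglas--Rachford splitting method and the proximal point algorithm for maximal monotone operators. \emph{Math. Program.}, 55:293--318, 1992.

\bibitem{guler} O. G\"uler. On the convergence of the proximal point algorithm for convex minimization. \emph{SIAM J. Control Optim.}, 29:403--419, 1991.

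\bibitem{hp} W. Hare and C. Planiden. Computing proximal points of convex functions with inexact subgradients. \emph{Set-Valued Var. Anal.}, 26:469--492, 2018. Numbering refers to arXiv:1611.00724.

\bibitem{kerger} P. Kerger, M. Molinaro, H. Jiang and A. Basu. A universal transfer theorem for convex optimization algorithms using inexact first-order oracles. In \emph{Proc. 41st ICML}, PMLR 235, 2024. arXiv:2406.00576.

\bibitem{kiwiel00} K. C. Kiwiel. Efficiency of proximal bundle methods. \emph{J. Optim. Theory Appl.}, 104:589--603, 2000.

\bibitem{kiwiel06} K. C. Kiwiel. A proximal bundle method with approximate subgradient linearizations. \emph{SIAM J. Optim.}, 16:1007--1023, 2006.

\bibitem{lauga} G. Lauga and S. Vaiter. Characterizations of inexact proximal operators. arXiv:2602.02022, 2026.

\bibitem{lnn} C. Lemar\'echal, A. Nemirovskii and Yu. Nesterov. New variants of bundle methods. \emph{Math. Program.}, 69:111--147, 1995.

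\bibitem{lions} P.-L. Lions and B. Mercier. Splitting algorithms for the sum of two nonlinear operators. \emph{SIAM J. Numer. Anal.}, 16:964--979, 1979.

\bibitem{moreau} J.-J. Moreau. Proximit\'e et dualit\'e dans un espace hilbertien. \emph{Bull. Soc. Math. France}, 93:273--299, 1965.

\bibitem{nemirovski} A. S. Nemirovsky and D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{rock} R. T. Rockafellar. Monotone operators and the proximal point algorithm. \emph{SIAM J. Control Optim.}, 14:877--898, 1976.

\bibitem{schmidt} M. Schmidt, N. Le Roux and F. Bach. Convergence rates of inexact proximal-gradient methods for convex optimization. In \emph{Adv. Neural Inf. Process. Syst.} 24, 2011.

\bibitem{solodov} M. V. Solodov and B. F. Svaiter. A hybrid projection-proximal point algorithm. \emph{J. Convex Anal.}, 6:59--70, 1999.

\bibitem{villa} S. Villa, S. Salzo, L. Baldassarre and A. Verri. Accelerated and inexact forward-backward algorithms. \emph{SIAM J. Optim.}, 23:1607--1633, 2013.

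\bibitem{woodworth} B. Woodworth and N. Srebro. Lower bound for randomized first order convex optimization. arXiv:1709.03594, 2017.

\bibitem{yu} Y.-L. Yu. Better approximation and faster algorithm using the proximal average. In \emph{Adv. Neural Inf. Process. Syst.} 26, 2013.

\end{thebibliography}
\end{document}
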